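# Optimal Policies for Flexible Loads under Unbalanced Reserve Deployments: A Dichotomy between Threshold Tables and PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

A flexible load that sells reserve need not receive the energy it scheduled. Kefayati and Baldick found an optimal multi-threshold policy for such a load by assuming that deployments cancel within every slot. We determine when exact optimization remains tractable without this assumption.

We consider one load with a deadline, linear prices driven by a finite Markov chain, and a fixed reserve product with a rational polytope of offers and finitely many deployment signals. Energy-only slots, with rate limits on a given grid, are also allowed. We prove a dichotomy governed by an integrality test on the faces of the polytope. If the product passes, each value function has linearly many pieces and an optimal policy is computable in polynomial time. If it fails, deciding whether to consume in the first slot is PSPACE-complete. This holds even when deployments are independent of prices and all prices and probabilities come from fixed finite sets.

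Pro-rata deployment without capacity reservation fails the test for every finitely supported rational zero-mean signal other than zero. For fair coin flips it is PSPAC­E-complete even with deterministic prices and a constant rate limit. Merit-order activation, held fixed during a slot, passes the test and has an explicit threshold recursion. The hardness results concern exact optimization, not approximation to inverse-polynomial accuracy.

## 1. Introduction

Electric vehicles and other loads with deadlines can move their consumption to cheap hours. They can also sell ancillary services (AS) by letting the system operator adjust that consumption. The two uses of flexibility interact, since energy withheld by a reserve deployment must be bought later. A load that chooses its reserve offer therefore also chooses the noise in its own remaining demand.

Kefayati and Baldick (2014) include the net deployment $s_t$ in their dynamics and then set $s_t=0$. They show that the value function has one linear piece per slot of demand, so a short table of thresholds describes the optimal policy for every demand. Related structure appears in sequential assignment (Derman et al., 1972), swing options (Bardou et al., 2010) and commodity storage (Secomandi, 2010). Work that retains the deployments, such as Lyu et al. (2026), uses scenario-based linear programs.

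Several authors have studied the complexity of such programs. Dyer and Stougie (2006) and Hanasusanto et al. (2016) prove #P-hardness for two stages. The former also prove PSPACE-hardness for a multistage model whose probabilities depend on earlier decisions, in the spirit of the games against nature of Papadimitriou (1985). Closest to our setting, Halman et al. (2009, 2018) prove #P-hardness for stochastic inventory and energy storage problems with a scalar state and quantities written in binary. They also give approximation schemes, which Halman and Nannicini (2019) extend to vector actions. Cetin et al. (2025) and Zhang and Jaillet (2025) approximate multistage programs under general dependence. These results do not say which one-slot dynamics preserve an exact threshold table.

In this paper, we answer that question for every polyhedral reserve product with finitely many signals. There are only two cases. Either the thresholds stay on a fixed grid, or a single load can simulate any polynomial-space computation. The model of Kefayati and Baldick, with energy-only slots allowed, moves from the first case to the second under arbitrarily small imbalances. Some products with large imbalances remain in the first.

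The rest of this paper is organized as follows. Section 2 gives the model. Section 3 presents the dichotomy and its deterministic-price counterpart. Section 4 applies the test to specific products, and Section 5 concludes. The theorems are proved in the appendices.

## 2. System Model

A price-taking load has demand $d_0$ and slots $t=0,\dots,T-1$. Energy is measured in units of one slot at full rate. At the start of slot $t$ the load observes its remaining demand $d_t$ and a price state $\theta_t$ from a finite set.

A *reserve product* consists of:

- a finite set $\Sigma$ of signals;
- a rational polytope $\mathcal O\subset\mathbb R^h_{\ge0}$ of offers, with $0\in\mathcal O$;
- rational linear forms $x_\sigma$, $\sigma\in\Sigma$, that are nonnegative on $\mathcal O$.

In a *reserve slot* the load chooses $o_t\in\mathcal O$ and pays $\pi_t(\theta_t)\cdot o_t$. The signal $\sigma_t$ is then drawn, and
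$$d_{t+1}=d_t-x_{\sigma_t}(o_t).$$
In an *energy-only slot* the load buys $e_t\in[0,\bar e_t]$ at a scalar price. Here $\bar e_t\in\{1/q,2/q,\dots,1\}$ for a given integer $q$. The final cost is $\hat m_T(d_T)^+$ with $\hat m_T\ge0$, so surplus energy has no value.

The main example is *pro-rata* deployment. An offer is a pair $(e,r)$ with cost $\pi^e e-\pi^r r$. Signal $\sigma$ deploys a rational fraction $\xi_\sigma\in[-1,1]$ of the reserve, so $x_\sigma=e-\xi_\sigma r$ and $s_t=\xi_{\sigma_t}r_t$. The offers without and with capacity reservation are, respectively,
$$0\le r\le e\le1 \qquad\text{and}\qquad 0\le r\le\min\{e,1-e\}. \tag{1}$$

Let $P_t(\sigma,\theta'\mid\theta)$ be the joint law of the signal and the next price state. It does not depend on the load's decisions. The value function satisfies
$$J_t(d,\theta)=\min_{o\in\mathcal O}\Big\{\pi_t(\theta)\cdot o+\sum_{\sigma,\theta'}P_t(\sigma,\theta'\mid\theta)\,J_{t+1}\big(d-x_\sigma(o),\theta'\big)\Big\}, \tag{2}$$
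where an energy-only slot is treated as a product with one signal. It is convex and piecewise linear in $d$, with slopes in $[0,\hat m_T]$. Its breakpoints lie in $[0,T\bar x]$, where $\bar x$ bounds the energy received in one slot. We call its slopes *thresholds*.

The product is fixed throughout. An *instance* lists $q$, $d_0$, $\hat m_T$, the initial state, the type and limit of each slot, and all prices and probabilities, as rational numbers. We study the following basic question about the optimal policy.

> **WAIT.** Given an instance, is the zero offer optimal in the first slot?

## 3. Optimal Energy Consumption and Reserve Provision Policy with Unbalanced Deployments

We first state the test and the main theorem. We then discuss the resulting algorithm and turn to deterministic prices.

A *relation* of a nonempty face $F$ of $\mathcal O$, possibly $\mathcal O$ itself, is a pair $(a,\beta)\in\mathbb R^\Sigma\times\mathbb R$ with
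$$\sum_\sigma a_\sigma=1,\qquad \sum_\sigma a_\sigma x_\sigma(o)=\beta\quad\text{for all }o\in F. \tag{3}$$
It is *minimal* if no relation of $F$ has a vector $a$ whose support is a proper subset of this one. A minimal relation is determined by its face and support: the difference of two such relations could be used to shrink the support. Hence there are finitely many minimal relations, and they are rational.

The product is **integral** if $a\in\mathbb Z^\Sigma$ for every minimal relation of every face.

**Theorem 1.** *Fix a reserve product.*

*(a) Suppose it is integral. Let $Q$ be the least common multiple of $q$ and the denominators of the constants $\beta$ of its minimal relations. In every instance, all breakpoints of all $J_t(\cdot,\theta)$ are multiples of $1/Q$, so each has $O(qT)$ pieces. The value functions and an optimal policy are computable exactly in time polynomial in $q$ and the input length.*

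*(b) Suppose it is not integral, and fix positive rational signal probabilities $p_\sigma$. Then WAIT is PSPACE-complete. There are integers $q,K$ and two price vectors, depending only on the product and on $p$, such that this remains true when:*

- *the signals are i.i.d. with law $p$ and independent of the price chain;*
- *the transition probabilities of the price chain are multiples of $1/K$;*
- *reserve slots use only the two price vectors;*
- *energy-only slots have limit $1/q$ and prices in $\{0,\frac12,1\}$;*
- *$\hat m_T=1$, and $d_0$ is a polynomially bounded multiple of $1/q$.*

*Moreover, there are such instances of size polynomial in $n$ in which a value function has at least $2^n$ pieces.*

The proof is provided in Appendix A.

The test has a simple meaning. For offers in $F$, (3) recovers the present demand from its possible successors:
$$d=\beta+\sum_\sigma a_\sigma\big(d-x_\sigma(o)\big).$$
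Breakpoints propagate backward by this formula. Integer coefficients preserve a grid, while a fractional coefficient can refine it at every step. The main content of part (b) is that one fractional coefficient always suffices for computation. Reserve decisions then act as OR gates and price uncertainty as AND gates, on exponentially many pieces at once.

In case (a) the algorithm is as follows.

1. Tabulate the final cost on the multiples of $1/Q$ in $[0,T\bar x]$.
2. For each grid point and price state, solve (2). These problems have fixed dimension and can be solved in parallel.
3. Interpolate linearly, and repeat for the preceding slot.

The interpolation is exact. The table does not depend on $d_0$, so an aggregator can reuse it across loads that differ only in demand. Signals may be arbitrarily correlated with the next price state.

In case (b) the instances contain no long numbers. Thus there is not even a pseudo-polynomial exact algorithm unless P = PSPACE. The cost differences involved are exponentially small, however. A sufficiently fine demand grid still gives additive error $\epsilon$ in time polynomial in the input length and $\hat m_T/\epsilon$.

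Theorem 1(b) uses Markov prices and energy-only slots with a reduced limit. For the simplest unbalanced signal neither is needed, provided that prices may be long integers.

**Theorem 2.** *Let every slot offer the pro-rata product without capacity reservation, with $s_t=\pm r_t$ determined by independent fair coins. Let all prices be deterministic nonnegative integers, written in binary. Then WAIT is PSPACE-complete, and the value function can have $2^{\Omega(T)}$ pieces. Hardness persists under the additional constraint $e_t\le(d_t)^+$.*

The proof is provided in Appendix B. In particular, exact multistage stochastic linear programming is PSPACE-hard with one state variable, deterministic costs and one fair coin flip per stage.

## 4. Analysis of Reserve Products

**Corollary 1.** *Consider pro-rata deployment.*

*(a) If $\xi\equiv0$, both products in (1) are integral. For $q=1$, the breakpoints are integers without capacity reservation and multiples of $\frac12$ with it.*

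*(b) Without capacity reservation, the product is not integral whenever $\xi$ takes both signs. This includes every zero-mean law other than $\xi\equiv0$.*

*(c) With capacity reservation, the product is integral if and only if $(1-\xi')/(\xi-\xi')$ and $(1+\xi')/(\xi-\xi')$ are integers for all distinct signal values $\xi,\xi'$.*

*Proof.* In (a), relations exist only on faces where $e$ is constant, and $\beta$ is that constant.

In (b), on the edge $e=1$, (3) requires $\sum a_\sigma\xi_\sigma=0$. Values $\xi<0<\xi'$ give the minimal relation $a=(\xi',-\xi)/(\xi'-\xi)$, whose entries lie in $(0,1)$.

In (c), vertices give only unit vectors, and faces containing the edge $r=0$ have no relations. On the other two edges, (3) requires $\sum a_\sigma\xi_\sigma=\pm1$. Minimal solutions have at most two nonzero entries. For a pair these are $(\pm1-\xi')/(\xi-\xi')$ and one minus this number. ∎

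Part (a) includes the threshold structure that Kefayati and Baldick anticipated under capacity reservation. Part (c) shows that reservation can make the problem easier. With reservation, signals in $\{-1,0,1\}$ are tractable. For $0<\gamma\le1$, signals $\pm\gamma$ pass the test exactly when $1/\gamma$ is an odd integer.

The test also applies outside electricity markets. For capacitated production with proportional random yield, $x_\sigma=Y_\sigma o$ with $o\in[0,1]$. This product is integral exactly when $Y/(Y'-Y)\in\mathbb Z$ for all distinct yield rates.

We next consider *merit-order activation*. The operator selects a level $\sigma\in\{1,\dots,n\}$ for the whole slot. The load offers blocks $o_k\ge0$ with $\sum_k o_k\le1$, and block $k$ is consumed when $\sigma\ge k$. Thus $x_\sigma=\sum_{k\le\sigma}o_k$. Let $\pi_{t,k}$ be the expected net cost per unit of block $k$, and suppose that $p_\sigma=\mathbb P(\sigma_t=\sigma\mid\theta_t)>0$.

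**Theorem 3.** *The merit-order product is integral. If it is offered in every slot, $J_t$ is linear on each interval $[i-1,i]$, $i\in\mathbb Z$. Its slopes there satisfy $m^i_T=\hat m_T\mathbb 1\{i\ge1\}$ and*
$$m^i_t=\sum_\sigma p_\sigma c^i_\sigma-\Gamma_t(c^i)+\Gamma_t(c^{i-1}), \tag{4}$$
*where $c^i_\sigma=\mathbb E[m^i_{t+1}\mid\theta_t,\sigma_t=\sigma]$ and*
$$\Gamma_t(c)=\max\Big\{0,\ \max_k\Big[\sum_{\sigma\ge k}p_\sigma c_\sigma-\pi_{t,k}\Big]\Big\}.$$
*At demand $i$ it is optimal to offer one unit of a block attaining $\Gamma_t(c^i)$, or nothing if $\Gamma_t(c^i)=0$. Between integers it is optimal to interpolate these offers.*

The proof is provided in Appendix C. The grid property in this special case is familiar from $L^\natural$-convexity (Murota, 2003).

Suppose the signal is independent of the next price state given $\theta_t$, so that $c^i_\sigma=c^i$. Take the greatest convex minorant of the origin and the points $(\sum_{\sigma\ge k}p_\sigma,\pi_{t,k})$. Let $\tilde\pi_\sigma$ be its slope on the segment of length $p_\sigma$ corresponding to $\sigma$. This is ironing in the sense of Myerson (1981). Then $\Gamma_t(c)=\sum_\sigma p_\sigma(c-\tilde\pi_\sigma)^+$, and (4) becomes
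$$m^i_t=\sum_\sigma p_\sigma\operatorname{median}\{c^{i-1},\tilde\pi_\sigma,c^i\}.$$
This is the balanced recursion of Kefayati and Baldick, with the ironed price in place of the effective price $\pi^e-(\pi^r)^+$.

## 5. Conclusion

For a single load with finite-state Markov prices, we classified all fixed polyhedral reserve products with finitely many signals. An integrality test separates those with short, exactly computable threshold tables from those whose first decision is PSPACE-complete. The answer depends on how deployments are allocated, and small imbalances can be as hard as large ones.

Two questions remain open here. One is the classification of all products when prices are independent over time, for which Theorem 2 settles one hard case. The other is whether several loads sharing a feeder admit a comparable test.

## References

Bardou, O., Bouthemy, S., and Pagès, G. (2010). When are swing options bang-bang? *International Journal of Theoretical and Applied Finance*, 13.

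Cetin, S., Chen, Y., and Goldberg, D. A. (2025). Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

Derman, C., Lieberman, G. J., and Ross, S. M. (1972). A sequential stochastic assignment problem. *Management Science*, 18.

Dyer, M., and Stougie, L. (2006). Computational complexity of stochastic programming problems. *Mathematical Programming*, 106.

Fearnley, J., and Jurdziński, M. (2015). Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation*, 243.

Halman, N., Klabjan, D., Mostagir, M., Orlin, J., and Simchi-Levi, D. (2009). A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Mathematics of Operations Research*, 34.

Halman, N., and Nannicini, G. (2019). Toward breaking the curse of dimensionality: an FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. *SIAM Journal on Optimization*, 29.

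Halman, N., Nannicini, G., and Orlin, J. (2018). On the complexity of energy storage problems. *Discrete Optimization*, 28.

Hanasusanto, G. A., Kuhn, D., and Wiesemann, W. (2016). A comment on "Computational complexity of stochastic programming problems". *Mathematical Programming*, 159.

Kefayati, M., and Baldick, R. (2014). Optimal policies for simultaneous energy consumption and ancillary service provision for flexible loads under stochastic prices and no capacity reservation constraint. arXiv:1407.1484.

Lyu, R., Guo, H., Zheng, K., Sun, M., and Chen, Q. (2026). Co-optimizing bidding and power allocation of an EV aggregator providing real-time frequency regulation service. arXiv:2608.24397.

Murota, K. (2003). *Discrete Convex Analysis*. SIAM.

Myerson, R. B. (1981). Optimal auction design. *Mathematics of Operations Research*, 6.

Papadimitriou, C. H. (1985). Games against nature. *Journal of Computer and System Sciences*, 31.

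Travers, S. (2006). The complexity of membership problems for circuits over sets of integers. *Theoretical Computer Science*, 369.

Zhang, J., and Jaillet, P. (2025). Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

## Appendix A. Proof of Theorem 1

We begin with two lemmas about a single Bellman step. For a face $F$, let $V_F$ be the linear space parallel to it. On $\mathbb R\times V_F$, define the forms
$$y_\sigma(\delta,v)=\delta-x_\sigma(v).$$
A vector $a$ gives a relation of $F$ exactly when $\sum_\sigma a_\sigma y_\sigma=\delta$ identically.

**Lemma 1.** *Let each $C_\sigma$ be convex and piecewise linear, and let*
$$J(d)=\min_{o\in\mathcal O}\Big\{\pi\cdot o+\sum_\sigma C_\sigma(d-x_\sigma(o))\Big\}.$$
*Every breakpoint of $J$ equals $\beta+\sum_{a_\sigma\ne0}a_\sigma z_\sigma$, where $(a,\beta)$ is a minimal relation of some face and each $z_\sigma$ is a breakpoint of $C_\sigma$.*

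*Proof.* Let $d$ be a breakpoint, and take $\lambda$ strictly between the adjacent slopes. Then $d$ uniquely minimizes $J(d)-\lambda d$. Let $o$ be optimal at $d$, and let $F$ be the face containing $o$ in its relative interior. Let $S_0$ be the set of signals for which $d-x_\sigma(o)$ is a breakpoint of $C_\sigma$.

Suppose that $(\delta,v)\in\mathbb R\times V_F$ has $y_\sigma(\delta,v)=0$ for all $\sigma\in S_0$. Near $(d,o)$, the objective minus $\lambda d$ is affine along $\pm(\delta,v)$. It is minimized at $(d,o)$, so it is constant in this direction. Uniqueness of $d$ gives $\delta=0$.

The form $\delta$ is therefore a linear combination of the $y_\sigma$ with $\sigma\in S_0$. Choose a combination of minimal support and apply (3). ∎

For a convex function $f$, define the *contact set*
$$D_f(\lambda)=\operatorname*{argmin}_y\{f(y)-\lambda y\}.$$
It is an interval, of positive length exactly when $f$ has a piece of slope $\lambda$. Contact sets are ordered: if $\lambda<\lambda'$, every point of $D_f(\lambda)$ is at most every point of $D_f(\lambda')$. Sums of sets below are Minkowski sums.

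**Lemma 2.**

*(i) If $\omega_i>0$ and $\bigcap_iD_{f_i}(\lambda_i)\ne\emptyset$, this intersection is the contact set of $\sum\omega_if_i$ at $\sum\omega_i\lambda_i$.*

*(ii) If $J(d)=\min_{0\le e\le\bar e}\{\pi e+C(d-e)\}$, then $D_J(\lambda)$ is $D_C(\lambda)$, $D_C(\lambda)+[0,\bar e]$ or $D_C(\lambda)+\bar e$ according as $\lambda<\pi$, $\lambda=\pi$ or $\lambda>\pi$. If $D_C(\pi)$ is nonempty and bounded, $e=0$ is optimal exactly when $d\le\max D_C(\pi)$.*

*(iii) Let $J(d)=\min_{o\in\mathcal O}\{\pi\cdot o+\sum p_\sigma C(d-x_\sigma(o))\}$ with all $p_\sigma>0$. Given slopes $\lambda_\sigma$, let $F$ be the set of minimizers of $\pi\cdot o-\sum p_\sigma\lambda_\sigma x_\sigma(o)$ over $\mathcal O$. Then*
$$D_J\Big(\sum p_\sigma\lambda_\sigma\Big)=\{d:\ \text{some }o\in F\text{ has }d-x_\sigma(o)\in D_C(\lambda_\sigma)\text{ for all }\sigma\},$$
*provided the right side is nonempty.*

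*Proof.* If several terms can be minimized simultaneously, their sum is minimized exactly at their common minimizers. This gives (i). For (iii), put $\lambda=\sum p_\sigma\lambda_\sigma$ and $z_\sigma=d-x_\sigma(o)$. The objective minus $\lambda d$ equals
$$\Big[\pi\cdot o-\sum p_\sigma\lambda_\sigma x_\sigma(o)\Big]+\sum p_\sigma\big[C(z_\sigma)-\lambda_\sigma z_\sigma\big],$$
and the same principle applies. The case of one signal gives the formula in (ii). Finally, $e=0$ is optimal exactly when the left derivative of $C$ at $d$ is at most $\pi$. ∎

### A.1. Part (a) and membership in PSPACE

For an integral product, Lemma 1 and backward induction put all breakpoints in $\frac1Q\mathbb Z$.

It remains to bound the sizes of the numbers. Let $\Delta$ be a common denominator of the input. At a grid point $d$, the minimum in (2) is attained at a vertex of the subdivision of $\mathcal O$ by the hyperplanes $x_\sigma(o)\in\frac1Q\mathbb Z$. By Cramer's rule, this vertex and its values $x_\sigma(o)$ have denominators dividing $LQ$, where $L$ depends only on the product.

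A grid value of $J_t$ is thus a stage cost in $\frac1{LQ\Delta}\mathbb Z$ plus a combination of grid values of $J_{t+1}$ with coefficients in $\frac1{L\Delta}\mathbb Z$. All denominators divide $Q(L\Delta)^{T+1}$. The algorithm of Section 3 therefore runs in polynomial time, and (2) gives an optimal offer at any rational demand. This proves (a).

For an arbitrary product, enlarge $L$ to clear the denominators of all minimal relations. By Lemma 1, the same reasoning applies with $Q=\Delta qL^T$. This grid contains $d_0$, and all numbers still have polynomially many digits. Evaluating (2) depth first, enumerating the offers with denominator $LQ$, uses polynomial space. Hence WAIT is in PSPACE.

### A.2. A game on lists of intervals

We reduce from quantified subset sum. Given positive binary integers $b_1,\dots,b_n$, connectives $\circ_i\in\{\vee,\wedge\}$ and an integer $j^*$, define
$$\Phi_0(j)=[\,j=0\,],\qquad \Phi_i(j)=\Phi_{i-1}(j)\circ_i\Phi_{i-1}(j+b_i). \tag{5}$$
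Deciding $\Phi_n(j^*)$ is PSPACE-complete (Travers, 2006; Fearnley and Jurdziński, 2015). This is the subset-sum game of the latter paper, with the smaller number subtracted from each pair.

A *list* is a sequence $I=(I_j)_{j\in\mathbb Z}$ of nonempty compact intervals. Sums and intersections of lists are termwise. A *shift* replaces $I_j$ by $I_{j+b}$. We write $\{y\}$ for the constant list. The *step* $B$ has $B_j=\{0\}$ for $j<0$, $B_0=[0,1]$, and $B_j=\{1\}$ for $j>0$.

**Lemma 3.** *Starting from $B$ and $\{-1\}$, a sequence of $O(n)$ shifts, sums and termwise nonempty intersections produces a list $X$ with $\max X_0\ge0$ exactly when $\Phi_n(j^*)$ holds. All endpoints are integers of absolute value $2^{O(n)}$.*

*Proof.* Set $I^0=B$, $Z^0_j=B_{j-1}$ and $Z^i_j=Z^{i-1}_j+Z^{i-1}_{j+b_i}$. Define
$$I^i_j=\begin{cases}I^{i-1}_j+I^{i-1}_{j+b_i},&\circ_i=\vee,\\[2pt] \big(I^{i-1}_j+Z^{i-1}_{j+b_i}\big)\cap\big(Z^{i-1}_j+I^{i-1}_{j+b_i}\big),&\circ_i=\wedge.\end{cases}$$
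By induction, $\max Z^i_j\in I^i_j$, so the intersections are nonempty.

Consider the excess $\max I^i_j-\max Z^i_j$. Initially it is $\mathbb 1\{j=0\}$. The first rule adds the excesses at $j$ and $j+b_i$, and the second takes their minimum. The excess is therefore a nonnegative integer that is positive exactly when $\Phi_i(j)$ holds.

To subtract $\max Z^n_{j^*}$, put $Y^0=B+\{-1\}$ and $Y^i_j=Y^{i-1}_j+Y^{i-1}_{j-b_i}$. Then $Y^i_j=-Z^i_{1-j}$. Since $\min Z^i_{j+1}=\max Z^i_j$, we have $\max Y^n_{-j}=-\max Z^n_j$. Take
$$X_j=I^n_{j+j^*}+Y^n_{j-j^*}+\{-1\}.\qquad∎$$

We now carry out this computation with value functions.

### A.3. Constants of the reduction

Fix a face $F$ and a minimal relation $a$ with a noninteger entry $a_1$. Its support $S$ contains another signal, say $2$, because $\sum a_\sigma=1$. The forms $y_\sigma$, $\sigma\in S$, are linearly independent, since a dependence could be added to $a$ to shrink its support.

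Write $\tau\sim\sigma$ if $x_\tau=x_\sigma$ on $F$. Distinct members of $S$ are inequivalent. Let $\bar p_\sigma=\sum_{\tau\sim\sigma}p_\tau$. We choose the following constants in order. They depend only on the product and on $p$.

1. Choose a rational $o^*$ in the relative interior of $F$ at which inequivalent signals have different values $x_\tau(o^*)$. Let $g$ be the least gap between distinct values. Let $R$ be an integer exceeding their spread plus $g$.

2. By linear independence, choose a rational $0<\rho\le g/3$ with the following property. Any values $y_\sigma\in[-\rho,\rho]$, $\sigma\in S$, are attained by some $(\delta,v)$ with $o^*+v\in F$ and $|y_\tau(\delta,v)|\le g/3$ for all $\tau$.

3. Write $a_1=\alpha/\nu$ in lowest terms, with $\nu\ge2$. Let $\bar y=1$ if $|a_1|<1$, and $\bar y=\max\{1,|\alpha|/(|a_1|-1)\}$ otherwise. Choose $q\ge\bar y/\rho$ with every $x_\tau(o^*)\in\frac2q\mathbb Z$.

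4. Choose rationals $\mu_\tau\in(0,1)$ that are a strictly decreasing function of $x_\tau(o^*)$.

5. Put $\omega_\sigma=|a_\sigma|/(K\bar p_\sigma)$ and $\omega=\sum_{\sigma\in S}\omega_\sigma$. Here $K$ is an even multiple of the denominators of all $p_\tau$, $\mu_\tau$ and $|a_\sigma|/\bar p_\sigma$. Take it so large that $\omega$ is less than every gap between distinct numbers among $0$, $1$ and the $\mu_\tau$.

6. The form $\psi=\sum_{\sigma\in S}(a_\sigma/\bar p_\sigma)\sum_{\tau\sim\sigma}p_\tau x_\tau$ is constant on $F$. Choose a rational form $\varphi$ such that, for all $|c|\le1$, the minimizers of $\varphi-c\psi$ over $\mathcal O$ are exactly $F$. A large multiple of a form exposing $F$ will do. Define the price vector $\pi^*$ by
$$\pi^*\cdot o=\varphi(o)+\sum_\tau p_\tau\mu_\tau x_\tau(o).$$

Let $\mathbb D$ be the set of rationals whose denominators divide a power of $K$.

### A.4. Building value functions

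We build the instance backward from $J_T(d)=d^+$. A function is *available* if it is the value function of a price state in the earliest slot built so far.

Available functions have slopes in $[0,1]$. They are unchanged by an energy-only slot with price $1$, and by a reserve slot with a fixed price vector whose entries are large and positive. We can therefore carry all available functions through each new slot. New functions arise in five ways.

- **Translation.** An energy-only slot with price $0$ moves a function right by $1/q$. In particular, we obtain the hinges $(d-k/q)^+$ for integers $k\ge0$.

- **Insertion.** An energy-only slot with price $\frac12$ inserts a piece of length $1/q$ and slope $\frac12$.

- **Reserve step.** A reserve slot with price $\pi^*$ and a deterministic next price state maps $C$ to the function $J$ of Lemma 2(iii).

- **Mixture.** A convex combination with weights in $K^{-m}\mathbb Z$ takes $m$ energy-only slots with price $1$. The chain draws $m$ uniform base-$K$ digits and compares the resulting number with the cumulative weights. It stores either the selected component or an undecided prefix. At each depth there is at most one undecided prefix per cut point.

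- **Recentering** at $\lambda_0\in\mathbb D\cap[0,1]$. Let $M\in\frac1q\mathbb Z$ bound the breakpoints of $f$, and put $c=\frac12-\lambda_0/K\in[0,1-1/K]$. The mixture
$$\tilde f=f/K+c\,d^++(1-1/K-c)(d-M)^+$$
satisfies $D_{\tilde f}\big(\tfrac12+(\lambda-\lambda_0)/K\big)=D_f(\lambda)$ for $0<\lambda<1$, by Lemma 2(i).

An available $f$ *stores* the list $I$ with center $z\in\frac1q\mathbb Z$, spacing $w=K^{-m}$ and range $N$ if
$$D_f(\tfrac12+wj)=z+I_j\qquad(|j|\le N).$$
Translation raises the center, and recentering at $\frac12$ divides the spacing by $K$. Several stored lists can thus be given common parameters.

Recentering at $\frac12+wb$ shifts a list by $b$, at a loss of $|b|$ in range. By Lemma 2(i), the average of two functions with common parameters stores the intersection of their lists, when it is termwise nonempty. So shifts and intersections are available, and it remains to implement sums and the starting lists.

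A function storing a list inside $[-\rho,\rho]$ can also be *padded*. Recenter at the slope of index $N$ and insert a total length $R$. Do the same at index $-N$, and then recenter at index $0$. By Lemma 2(ii), the result stores the same list for $|j|<N$, with center $z+R$. With $w$ its new spacing, it is affine with slope $\frac12+wN$ at distances between $\rho$ and $R-\rho$ to the right of the center. It has slope $\frac12-wN$ at those distances to the left.

For a scalar $c\ne0$, define $(c\cdot I)_j=c\,I_{\operatorname{sgn}(c)j}$. This action is multiplicative and commutes with sums and intersections. It changes shifts at most by a sign.

**Lemma 4.** *If lists $I^\sigma$, $\sigma\in S$, inside $[-\rho,\rho]$ are stored, then $\sum_{\sigma\in S}a_\sigma\cdot I^\sigma$ can be stored, at a loss of one in range.*

*Proof.* Give the storing functions $f_\sigma$ common parameters and pad them. Let $w$ be their resulting spacing. For a sufficiently large $z\in\frac1q\mathbb Z$, put
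$$u_\tau=z-x_\tau(o^*),\qquad U_\tau=[u_\tau-g/3,\ u_\tau+g/3]\subset(0,\infty),$$
and translate $f_\sigma$ to have center $u_\sigma$.

If $\tau\not\sim\sigma$, padding makes $f_\sigma$ affine on $U_\tau$, with a known slope $s_{\sigma\tau}\in\mathbb D\cap[0,1]$. If $\tau\sim\sigma$, set $s_{\sigma\tau}=\frac12$. By the choice of $K$, the numbers
$$\mu_\tau-\sum_{\sigma\in S}\omega_\sigma s_{\sigma\tau}$$
lie in $(0,1-\omega)$ and increase with $u_\tau$. They are therefore the slopes on the $U_\tau$ of a nonnegative combination $G$ of hinges, with weights in $\mathbb D$ summing to $1-\omega$. Its hinges lie at $0$, at the midpoints between consecutive $u_\tau$, and to the right of all $U_\tau$. Hence
$$C=G+\sum_{\sigma\in S}\omega_\sigma f_\sigma$$
is available. Apply the reserve step to $C$, obtaining $J$.

Fix $j$ in the remaining range. If $\tau\sim\sigma\in S$, put $\lambda_\tau=\mu_\tau+a_\sigma wj/(K\bar p_\sigma)$. Lemma 2(i) gives
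$$D_C(\lambda_\tau)=u_\tau+I^\sigma_{\operatorname{sgn}(a_\sigma)j}.$$
For every other $\tau$, put $\lambda_\tau=\mu_\tau$, so that $D_C(\lambda_\tau)\supset U_\tau$. With $\lambda_0=\sum p_\tau\mu_\tau$, we have
$$\sum_\tau p_\tau\lambda_\tau=\lambda_0+\frac{wj}K,\qquad \pi^*\cdot o-\sum_\tau p_\tau\lambda_\tau x_\tau(o)=\varphi(o)-\frac{wj}K\psi(o).$$
Since $|wj|<\frac12$, the last form is minimized exactly on $F$.

Write $d=z+\delta$ and $o=o^*+v\in F$, so that $d-x_\tau(o)=u_\tau+y_\tau(\delta,v)$. The conditions in Lemma 2(iii) force $y_\sigma\in I^\sigma_{\operatorname{sgn}(a_\sigma)j}$ for $\sigma\in S$. Conversely, by the choice of $\rho$, any such values of the $y_\sigma$ are attained with all the conditions satisfied. As $\delta=\sum a_\sigma y_\sigma$,
$$D_J(\lambda_0+wj/K)=z+\sum_{\sigma\in S}(a_\sigma\cdot I^\sigma)_j.$$
Recentering at $\lambda_0$ finishes the proof. ∎

**Lemma 5.** *For every $k\ge1$ there is $0<\eta\le\min\{\rho,2^{-k}\}$ such that $\{-\eta\}$ and $\eta\cdot B$ can be stored, using $O(k)$ applications of Lemma 4.*

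*Proof.* The function $d^+$ stores $\{0\}$ with any desired range, for a small enough spacing. Relabeling the center turns $\{y\}$ into $\{y+i/q\}$ for any integer $i$. Lemma 4, with zero lists in the other positions, turns $\{y\}$ into $\{a_1y\}$ whenever $|y|\le\rho$.

If $|a_1|<1$, repeated scaling of $\{\pm1/q\}$ gives $\{\pm\eta\}$.

If $|a_1|>1$, start from $z_m=\pm\nu^{-m}$ and work backward. Given $z_i\in\nu^{-i}\mathbb Z$, choose an integer $0\le k_i<|\alpha|$ such that $\alpha$ divides $\nu^i(z_i-k_i)$. This is possible because $\gcd(\alpha,\nu)=1$. Put
$$z_{i-1}=(z_i-k_i)/a_1\in\nu^{-(i-1)}\mathbb Z.$$
Then $z_0$ is an integer. Since $|z_{i-1}|\le(|z_i|+|\alpha|)/|a_1|$, all $|z_i|$ are at most $\bar y$. We can therefore store $\{z_0/q\},\dots,\{z_m/q\}$ in turn. This gives $\{\pm\eta\}$ with $\eta=\nu^{-m}/q$, and we take $m=k$.

Finally, give functions storing $\{0\}$ and $\{\eta\}$ common parameters, pad them and average them. Near its center $z$, the average has slopes $\frac12-wN$, $\frac12$ and $\frac12+wN$, separated by breakpoints at $z$ and $z+\eta$. It stores $\eta\cdot B$ for $|j|<N$. ∎

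### A.5. Completing part (b)

Say that a list $I$ is *encoded at level* $\ell$ if $\eta(a_1a_2)^\ell\cdot I$ is stored. Lemma 5 encodes $B$ and $\{-1\}$ at level $0$. Shifts and intersections preserve the level.

Two stored lists $I,I'$ can be added by three uses of Lemma 4. First form $a_2\cdot I$ and $a_1\cdot I'$, and then
$$a_1\cdot(a_2\cdot I)+a_2\cdot(a_1\cdot I')=(a_1a_2)\cdot(I+I').$$
Thus lists encoded at level $\ell$ have a sum encoded at level $\ell+1$. Adding $\{0\}$ raises a level whenever two levels must be matched.

The computation in Lemma 3 uses $O(n)$ levels, so every stored list in it has size at most $\eta\,2^{O(n)}$. Taking $k=O(n)$ large enough in Lemma 5 keeps all these lists inside $[-\rho,\rho]$. Take the initial range larger than the total loss from shifts and padding. This number has polynomially many digits.

There are polynomially many list operations. Each increases the largest center and the largest spacing exponent by $O(1)$, and the bound on breakpoints by at most a polynomial amount. All mixture weights have polynomially many digits. They are computed from the constants, spacings, ranges and shifts alone. The instance can therefore be constructed in polynomial time.

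Encode $X$ at an even level, so that its scale factor is positive. Let $f$ be the storing function and $z$ its center. Prepend an energy-only slot with price $\frac12$, and set $d_0=z$. By Lemmas 2(ii) and 3,
$$e_0=0\text{ is optimal}\iff z\le\max D_f(\tfrac12)\iff\max X_0\ge0\iff\Phi_n(j^*).$$
The instance satisfies all the restrictions in (b). Together with A.1, this proves PSPACE-completeness.

For $b_i=2^{i-1}$, the list $Z^n$ has $2^n$ intervals of positive length. A function encoding it with range at least $2^n$ has at least $2^n$ pieces. ∎

## Appendix B. Proof of Theorem 2

Membership in PSPACE follows from A.1. For hardness, an affine change of the index puts (5) in the form
$$\Psi_0(j)=[\,j=0\,],\qquad\Psi_i(j)=\Psi_{i-1}(j-b_i)\circ_i\Psi_{i-1}(j+b_i),$$
with integers $b_i\ge2$ and a new target index $j^*$. Choose $k=2^{s+1}\ge8$ larger than $2+|j^*|+\sum b_i$.

We again work backward. Let $D$ and $D'$ be the contact sets before and after a slot is prepended. We use three kinds of slots.

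- If $\pi^r=0$, Jensen's inequality makes $r=0$ optimal for every $e$. The slot acts as an energy-only slot with limit $1$.

- Slot $H_b$ has $\pi^e=0$ and $\pi^r=b>0$. Apply Lemma 2(iii) with slopes $\lambda\pm b$ and $\lambda>0$. The minimized form is $-\lambda e$, so the face is $e=1$. Hence
$$D'(\lambda)=1+\tfrac12\big(D(\lambda+b)+D(\lambda-b)\big), \tag{6}$$
provided that $\max D(\lambda+b)-\min D(\lambda-b)\le2$.

- Slot $V$ has $\pi^e=0$ and $\pi^r=k+1$. With slopes $\lambda\pm k$, the minimized form is $-\lambda e-r$, so $e=r=1$. Hence
$$D'(\lambda)=1+\big[(D(\lambda+k)-1)\cap(D(\lambda-k)+1)\big], \tag{7}$$
provided the intersection is nonempty.

**Creating the pieces.** Let $A=2n+5$ and $\hat m_T=(2A+2)k$. The last $2A$ slots have $\pi^r=0$ and energy prices $k,2k,\dots,2Ak$, except that $Ak$ is lowered to $Ak-2$. Each contributes a piece of length one.

Prepend $H_{k/4},H_{k/8},\dots,H_1$, in that order. By (6), each of these splits every such piece into two halves, with slopes moved by $\pm b$.

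The proviso in (6) holds throughout. The descendants of a unit piece stay at slope distance less than $k/2$ from its price, and the prices are at least $k-2$ apart. A slope window of length at most $k/2$ therefore meets the descendants of at most two unit pieces.

Without the lowered price, we would now have one piece of length $2/k$ at each odd slope in $[k,2Ak]$. Thus $\max D(\lambda)$ would equal $c+\lambda/k$ at these slopes, for a known constant $c$. Taking $A$ fixed, this already gives $2^{\Omega(T)}$ pieces.

With the lowered price we still have
$$c+\lambda/k\in D(\lambda). \tag{8}$$
Call $\lambda$ *marked* if $\max D(\lambda)>c+\lambda/k$. The marked set $\mathcal M$ consists of the odd integers within distance $k/2$ of $Ak-2$.

**The gates.** We maintain (8) for the integers of one parity in an interval. Since contact sets are ordered, away from the ends of this interval (8) implies
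$$D(\lambda)\subset c+\big[(\lambda-2)/k,\ (\lambda+2)/k\big].$$
So the proviso in (6) holds for $1\le b\le k-2$. The intersection in (7) contains $c+\lambda/k$.

Both kinds of slot therefore preserve (8), with $c$ increased by one. Each shortens the interval by at most $k$ at either end, and $H_b$ shifts the parity by $b$. They change the marked set by
$$H_b:\ \mathcal M\mapsto(\mathcal M-b)\cup(\mathcal M+b),\qquad V:\ \mathcal M\mapsto(\mathcal M-k)\cap(\mathcal M+k).$$
For $2\le b<k$, prepending $H_{k-b}$ and then $V$ gives
$$\big[(\mathcal M-2k+b)\cup(\mathcal M-b)\big]\cap\big[(\mathcal M+b)\cup(\mathcal M+2k-b)\big].$$
This equals $(\mathcal M-b)\cap(\mathcal M+b)$ whenever $\mathcal M$ has diameter less than $2k$.

First apply this intersection with $b=k/2-1$, which leaves the single marked slope $Ak-2$. Then, for $i=1,\dots,n$, apply the union or intersection with $b=b_i$ according to $\circ_i$. The diameter remains at most $2\sum b_i<2k$.

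At most $2n+2$ slots are used for these gates, so $\lambda^*=Ak-2+j^*$ remains in the valid interval. It is marked exactly when $\Psi_n(j^*)$ holds. If it has the wrong parity, then $\Psi_n(j^*)$ is false and we output a fixed negative instance.

**The first slot.** Let $m$ be the number of $H$ slots. The points in (8) and the endpoints of these contact sets are multiples of $2^{-m}$. Prepend a slot with $\pi^e=\lambda^*$ and $\pi^r=0$, and set
$$d_0=c+\lambda^*/k+2^{-m}.$$
By Lemma 2(ii), the zero offer is optimal exactly when $\lambda^*$ is marked.

Finally, we accommodate $e_t\le(d_t)^+$. Add slots with $\pi^e=1$ and $\pi^r=0$ to the final block. This only translates the contact sets used above, and we raise $d_0$ accordingly. Add enough that $d_0$ exceeds twice the number of slots before the final block. Demand falls by at most $2$ per slot, so the constraint cannot bind before that block. Within the block, energy prices are positive and $r=0$ is optimal, so buying more than $(d_t)^+$ is never useful. ∎

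## Appendix C. Proof of Theorem 3

In the coordinates $x_\sigma$, the offers are described by $0\le x_1\le\dots\le x_n\le1$. On any face, the coordinates form blocks of equal values. A block is fixed at $0$, fixed at $1$, or free.

The coefficients of a relation sum to zero on each free block, so its support contains a fixed coordinate. That coordinate alone gives a relation. Hence every minimal relation is a unit vector with $\beta\in\{0,1\}$. By Theorem 1(a) with $q=1$, all breakpoints are integers.

Put $C_\sigma(d)=\mathbb E[J_{t+1}(d,\theta_{t+1})\mid\theta_t,\sigma_t=\sigma]$. At an integer demand $i$,
$$C_\sigma(i-x_\sigma)=C_\sigma(i)-c^i_\sigma x_\sigma.$$
The objective in (2) is thus linear in the offer, and is minimized at zero or at one full block. This gives the stated offer and
$$J_t(i,\theta_t)=\sum_\sigma p_\sigma C_\sigma(i)-\Gamma_t(c^i).$$
Subtracting the same identity at $i-1$ gives (4).

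At a demand between $i-1$ and $i$, convexity bounds the cost of the interpolated offer by the interpolation of the two optimal values. This equals $J_t$, which is linear on that interval, so the interpolated offer is optimal. ∎
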